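\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\T{\mathbb{T}}\def\C{\mathbb{C}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\N{\mathbb{N}}
\def\A{\mathbb{A}}\def\As{\mathscr{A}}\def\Ec{\mathcal{E}}\def\Lc{\mathcal{L}}
\def\fc{\mathfrak{d}}\def\im{\mathbf{i}}\def\z{\mathbf{z}}\def\one{\mathbf{1}}
\def\dist{\operatorname{dist}}\def\diag{\operatorname{diag}}
\def\la{\langle}\def\ra{\rangle}

\begin{document}
\title{Super-resolution in many variables:\\ which degree is needed for exact recovery?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the total degree of the moments from which total variation minimization recovers every measure with $r$ atoms and separation $\Delta$ on the $n$-dimensional torus. It is
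\[
\frac1\Delta\,\min\Bigl\{\sqrt r,\ \sqrt{\frac{n\log r}{\log(2+n/\log r)}},\ n\Bigr\},
\]
for all $n$, $r$ and $\Delta$, and for real or complex weights. For real weights, the first semidefinite relaxation is already exact at this degree. We also replace the sufficient degree $4\pi r(r-1)\Ec$ of Josz, Lasserre and Mourrain, where $\Ec$ is the interpolation entropy, with $6(r-1)\sqrt{r\Ec}$, and we show that no dimension-free bound has a smaller order. The main tool is an inequality for matrices that almost commute with the coordinates of the support.

\medskip\noindent\textbf{Keywords} Super-resolution $\cdot$ Sparse interpolation $\cdot$ Semidefinite programming $\cdot$ Adversary bound
\end{abstract}

\section{Introduction}
A polynomial with few terms has a short description, however many variables it involves. When it is accessible only through its values, one would like the effort of identifying it to depend mostly on the number of terms. Convex optimization is a natural tool for this task, but its guarantees are best understood in one or two variables.

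Let $g$ be such a \emph{black-box} polynomial, with $r$ terms in $n$ variables. Its values at the powers of a point of the torus $\T^n$ are the moments of a measure $\rho$ with $r$ atoms. One may therefore collect the moments of total degree at most $\fc$ and search for the measure of least total variation that fits them. The purpose of this paper is to find how large $\fc$ must be for the answer to be $\rho$. Three lines of earlier work bear on this question.

\subsection*{Super-resolution}
Cand\`es and Fernandez-Granda \cite{CFG} proved exact recovery for $n=1,2$ when the cut-off frequency exceeds a constant times $1/\Delta$, where $\Delta$ is the separation of the atoms in the maximum norm. The univariate constant was improved in \cite{FG}. For general $n$, Poon, Keriven and Peyr\'e \cite[Proposition 4]{PKP} obtain certificates from a box of frequencies of side $O(\sqrt n\,r^{1/4}/\Delta)$, hence of total degree $O(n^{3/2}r^{1/4}/\Delta)$.

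The closest result to ours is the unicity theorem of Josz, Lasserre and Mourrain \cite{JLM}. It asserts recovery of real weights when
\begin{equation}\label{eq:JLM}
\fc\ \ge\ 4\pi\,r(r-1)\,\Ec(\Xi),
\end{equation}
where the \emph{interpolation entropy} $\Ec(\Xi)$ measures the size of the Lagrange polynomials of the support $\Xi$.\footnote{The constant is $4\pi$ in the introduction and the key lemma of \cite{JLM}, and $2\pi$ in the statement of the theorem. Theorem \ref{thm:entropy} improves on both.} The dimension does not appear in \eqref{eq:JLM}, but the entropy can grow like $\Delta^{-2(r-1)}$.

For $n\ge2$ the minimization is carried out through a hierarchy of semidefinite programs (SDP) \cite{DGHL,JLM}. It is observed in \cite{JLM} that no bound is known on the order at which the hierarchy becomes exact. Huang, Nie and Yuan \cite{HNY} later proved finite convergence under optimality conditions, at an unspecified order.

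\subsection*{Prony and interpolation}
Prony's method essentially needs only that polynomials interpolate on $\Xi$, with no constraint on their size. Kunis, M\"oller, Peter and von der Ohe \cite{KMPO} show that a box of side $O(\log(2n)/\Delta)$ is enough for this. For interpolation by functions on $\R^n$ with convex spectrum, Olevskii and Ulanovskii \cite{OU} prove that the critical separation grows linearly with $n$. Neither result provides a dual certificate for signed measures, and neither improves when $r$ is small.

\subsection*{Oracle identification}
In quantum computing, one asks how many queries identify a string in a known set of $r$ strings of $n$ bits. The answer, due to Ambainis et al.\ \cite{Amb} for $r\le n$ and to Kothari \cite{Kot} in general, has the order of the minimum displayed in the abstract. Other proofs use weighted decision trees, which also handle larger finite alphabets \cite{BT,Tag,CMP}. We borrow the halving strategy and the weights of these works, as well as the adversary bound \cite{HLS,Bel} and its conversion into an algorithm by Belovs and Yolcu \cite{BY}.

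Our setting differs because the coordinates of the atoms range over a continuum. Two atoms are far apart in some coordinate, but they may be arbitrarily close, and yet distinct, in the others. A coordinate therefore cannot be read exactly at cost $1/\Delta$. We replace exact reading with overlapping windows, in a way that loses no logarithmic factor.

\subsection*{Contribution}
For $n\ge1$ and $r\ge2$ put
\begin{equation}\label{eq:kappa}
\ell=\log_2r,\qquad \lambda=2+\frac n\ell,\qquad G=\frac{\ell}{\log_2\lambda},\qquad
\kappa(n,r)=\min\{\sqrt r,\ \sqrt{nG},\ n\}.
\end{equation}

$\bullet$ We prove that every complex measure with $r$ atoms and separation $\Delta$ is recovered when $\fc\ge C\kappa(n,r)/\Delta$ (Theorem \ref{thm:main}). Conversely, some real measure with at most $r$ atoms and separation $\Delta$ is not even a minimizer when $\fc<c\,\kappa(n,r)/\Delta$ (Theorem \ref{thm:lower}). One may take $C=6000$ and $c=1/15$. To our knowledge, these are the first bounds that match in $n$, $r$ and $\Delta$ simultaneously.

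$\bullet$ We replace \eqref{eq:JLM} with $\fc\ge6(r-1)\sqrt{r\,\Ec(\Xi)}$, which is a weaker requirement for every support (Theorem \ref{thm:entropy}). This order is optimal among bounds that do not involve $n$ (Theorem \ref{thm:lowerE}).

$\bullet$ For real weights and $\fc\ge C\kappa(n,r)/\Delta$, we show that the Toeplitz hierarchy is exact from its first step. Its optimal solution is unique and passes the flat extension test (Theorem \ref{thm:sdp}).

\section{Notation, definitions and preliminary results}
\subsection{Notation and definitions}
Let $\T=\{z\in\C:|z|=1\}$ and $\As_d=\{\alpha\in\Z^n:\|\alpha\|_1\le d\}$. We write $\A_d$ for the complex span of the functions $\z^\alpha$, $\alpha\in\As_d$, on $\T^n$. This space is stable under conjugation. The finite sums $\sum|a|^2$ with $a\in\A_d$ form a convex cone $\Sigma_d$. It is closed, because the mean of such a sum over $\T^n$ is the trace of its Gram matrix.

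For matrices, $\|\cdot\|$ is the operator norm and $[A,B]=AB-BA$. Inner products are linear in the first argument, $\one=(1,\dots,1)$, and $\dist\in[0,\pi]$ is the distance on $\R/2\pi\Z$. Throughout,
\[
\rho=\sum_{j=1}^r\omega_j\,\delta_{\xi_j},\qquad \omega_j\in\C\setminus\{0\},\qquad
\xi_j=(e^{\im\theta_{j1}},\dots,e^{\im\theta_{jn}}),
\]
where $\Xi=\{\xi_1,\dots,\xi_r\}$ consists of $r\ge2$ distinct points. A \emph{Lagrange family} is a family $u_1,\dots,u_r$ with $u_j(\xi_l)=\delta_{jl}$. We attach three numbers to $\Xi$.
\begin{itemize}
\item The \emph{separation} is $\Delta(\Xi)=\min_{j\ne l}\max_i\dist(\theta_{ji},\theta_{li})$.
\item The \emph{interpolation entropy} $\Ec(\Xi)\ge1$ is the minimum of $\max_j\max_{\T^n}|u_j|^2$ over the Lagrange families in $\A_{r-1}$. This is the quantity used in the proofs of \cite{JLM}.
\item With $Z_i=\diag(e^{\im\theta_{1i}},\dots,e^{\im\theta_{ri}})$, call a Hermitian $r\times r$ matrix $N$ \emph{admissible} if its diagonal is zero and $\|[N,Z_i]\|\le1$ for $i=1,\dots,n$. The \emph{commutator constant} is
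\[
\Lc(\Xi)=\max\{\|N\|:\ N\text{ admissible}\}.
\]
It is finite because $|N_{jl}|\,|e^{\im\theta_{ji}}-e^{\im\theta_{li}}|\le1$. It is a form of the adversary bound for unitary oracles \cite{HLS,Bel}.
\end{itemize}

\subsection{Super-resolution and dual polynomials}
With $\sigma_\alpha=\int\z^\alpha d\rho$, consider the following problem over complex Borel measures on $\T^n$:
\begin{equation}\label{eq:TV}
\inf_\mu\ \Bigl\{\,\|\mu\|_{TV}:\ \int\z^\alpha\,d\mu=\sigma_\alpha,\quad\alpha\in\As_\fc\Bigr\}.
\end{equation}
We say that $\rho$ is \emph{recovered at degree $\fc$} if it is the unique optimal solution. When $\rho$ is real, the real part of a feasible measure is feasible, so restricting to signed measures does not change the optimal value.

The next lemma collects standard duality arguments; compare \cite{DG,CFG}. The dual polynomial of \cite{JLM} has modulus less than $1$ on a dense open set, whereas the uniqueness argument needs this at every point outside $\Xi$. Part (i) supplies that step.

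\begin{lem}\label{lem:dual}
Let $\epsilon_j=\overline{\omega_j}/|\omega_j|$.

(i) Suppose that $\A_k$ contains a Lagrange family, and that $q\in\A_e$ satisfies $|q|\le1$ on $\T^n$ and $q(\xi_j)=\epsilon_j$ for all $j$. Then $\rho$ is recovered at every degree $\fc\ge e+2k+1$.

(ii) If $\rho$ is real and is an optimal solution of \eqref{eq:TV}, then some real-valued $q\in\A_\fc$ satisfies $|q|\le1$ on $\T^n$ and $q(\xi_j)=\epsilon_j$ for all $j$.
\end{lem}
\begin{proof}
(i) Let $(u_j)$ be the Lagrange family and put
\[
R=\Bigl|1-\sum_ju_j\Bigr|^2+\sum_{i,j}|z_i-e^{\im\theta_{ji}}|^2\,|u_j|^2\ \in\A_{2k+1}.
\]
Then $R=0$ on $\Xi$. Conversely, if $R(\z)=0$ then some $u_j(\z)\ne0$, and so $\z=\xi_j$. Hence $\tilde q=q\,(1-R/\max R)\in\A_\fc$ equals $\epsilon_j$ at $\xi_j$, and $|\tilde q|<1$ outside $\Xi$. For a feasible $\mu$,
\[
\|\rho\|_{TV}=\int\tilde q\,d\rho=\int\tilde q\,d\mu\le\int|\tilde q|\,d|\mu|\le\|\mu\|_{TV}.
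\]
Equality forces $\mu$ to be supported on $\Xi$, and then $\mu(\{\xi_j\})=\int u_j\,d\mu=\omega_j$.

(ii) By the Hahn--Banach and Riesz theorems, the optimal value of \eqref{eq:TV} is the norm of the functional $q\mapsto\int q\,d\rho$ on $\A_\fc$ with the sup-norm. This norm is attained. So $\sum\omega_jq(\xi_j)=\sum|\omega_j|$ for some $q$ with $|q|\le1$, and $\Re q$ has the required properties.
\end{proof}

\section{Exact recovery}
\subsection{A bound in terms of the interpolation entropy}
As in \cite{JLM}, we compose a Chebyshev polynomial $T_m$ with squares of Lagrange polynomials. The gain comes from working near the endpoint of $[-1,1]$, where consecutive extrema of $T_m$ are at distance $O(m^{-2})$.

\begin{thm}\label{thm:entropy}
If the weights are real and $\fc\ge6(r-1)\sqrt{r\,\Ec(\Xi)}$, then $\rho$ is recovered at degree $\fc$.
\end{thm}
\begin{proof}
Write $\Ec=\Ec(\Xi)$ and let $(u_j)\subset\A_{r-1}$ attain it. Replacing $\rho$ with $-\rho$ if necessary, assume that at most $r/2$ weights are negative. Then $V=\sum_{\omega_j<0}|u_j|^2$ satisfies $0\le V\le r\Ec/2$. Put $m=\lceil\pi\sqrt{r\Ec/8}\,\rceil$ and
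\[
\gamma=1-\cos\frac\pi m\le\frac{\pi^2}{2m^2}\le\frac4{r\Ec}.
\]
Then $1-\gamma V$ takes values in $[-1,1]$. So $q=T_m(1-\gamma V)\in\A_{2m(r-1)}$ is bounded by $1$. It equals $T_m(1)=1$ at the positive atoms and $T_m(\cos(\pi/m))=-1$ at the negative ones. Lemma \ref{lem:dual}(i) applies with $k=r-1$, because $r\Ec\ge2$ gives
\[
2m(r-1)+2r-1\le(r-1)\bigl(\pi\sqrt{r\Ec/2}+5\bigr)\le6(r-1)\sqrt{r\Ec}.\qedhere
\]
\end{proof}

\subsection{A dual polynomial from the commutator constant}
We now construct interpolants whose degree is proportional to $\Lc(\Xi)$. The first two steps below adapt adversary duality and the catalyst construction of Belovs and Yolcu \cite{BY}. In function theory, the unitary of Step 2 is known as a lurking isometry \cite{AM}.

\begin{lem}\label{lem:interp}
Let $k=\lfloor8\Lc(\Xi)\rfloor$. For every $\epsilon\in\T^r$ there is $p\in\A_k$ such that
\[
1-|p|^2\in\Sigma_k,\qquad p(\xi_j)=\epsilon_j/2,\quad j=1,\dots,r.
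\]
If $\epsilon$ is real, $p$ may be taken real-valued. Moreover, $\A_k$ contains a Lagrange family.
\end{lem}
\begin{proof}
Write $\Lc=\Lc(\Xi)$, $Z_{n+i}=Z_i^*$ and $z_{n+i}=z_i^{-1}$.

\emph{Step 1.} We claim that for every $\epsilon\in\T^r$ there are matrices $X_1,\dots,X_{2n}\succeq0$ with
\begin{equation}\label{eq:gram}
\one\one^*-\epsilon\epsilon^*=\sum_{\nu=1}^{2n}(X_\nu-Z_\nu X_\nu Z_\nu^*),\qquad
\sum_{\nu=1}^{2n}(X_\nu)_{jj}\le2\Lc\quad\text{for all }j.
\end{equation}
The pairs $\bigl(\sum_\nu(X_\nu-Z_\nu X_\nu Z_\nu^*),\,b\bigr)$ with $X_\nu\succeq0$ and $b_j\ge\sum_\nu(X_\nu)_{jj}$ form a convex cone. It is closed, since $b$ bounds the $X_\nu$. If \eqref{eq:gram} has no solution, separating $(\one\one^*-\epsilon\epsilon^*,2\Lc\one)$ from this cone yields a Hermitian matrix $H$ and a diagonal matrix $W\succeq0$ such that
\[
H-Z_\nu^*HZ_\nu\preceq W\quad\text{for all }\nu,\qquad \one^*H\one-\epsilon^*H\epsilon>2\Lc\operatorname{tr}W.
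\]
The diagonal of $H$ plays no role here, so we set it to zero. Increasing $W$ slightly, we may assume $W\succ0$. Let $N=W^{-1/2}HW^{-1/2}$. The inequalities for $\nu=i$ and $\nu=n+i$ give $-I\preceq N-Z_i^*NZ_i\preceq I$, so $N$ is admissible. Hence $|v^*Hv|\le\Lc\,\|W^{1/2}v\|^2=\Lc\operatorname{tr}W$ for all $v\in\T^r$, a contradiction.

\emph{Step 2.} Let $\mathcal B=\{p\in\A_k:1-|p|^2\in\Sigma_k\}$. We find $f\in\mathcal B$ with $|f(\xi_j)-\epsilon_j|\le1/2$ for all $j$.

Write $(X_\nu)_{jl}=\la x_{j\nu},x_{l\nu}\ra$ with $x_{j\nu}\in\C^r$, and let $x_j=(x_{j\nu})_\nu\in(\C^r)^{2n}$. Then $\|x_j\|^2\le2\Lc$. For $\z\in\T^n$, let $D(\z)$ be the unitary that multiplies the $\nu$-th block by $z_\nu$. By \eqref{eq:gram}, the families $(1,D(\xi_j)x_j)_j$ and $(\epsilon_j,x_j)_j$ have the same Gram matrix. So there is a unitary $U$ on $\C\oplus(\C^r)^{2n}$ with
\begin{equation}\label{eq:U}
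U\bigl(1,D(\xi_j)x_j\bigr)=(\epsilon_j,x_j),\qquad j=1,\dots,r.
\end{equation}
Starting from $s_0=0$, define
\begin{equation}\label{eq:rec}
\bigl(y_t(\z),s_{t+1}(\z)\bigr)=U\bigl(1,D(\z)s_t(\z)\bigr),\quad t=0,\dots,k,\qquad f=\frac1{k+1}\sum_{t=0}^ky_t.
\end{equation}
By induction, $y_t$ and the entries of $s_{t+1}$ lie in $\A_t$. Summing the identities $|y_t|^2+\|s_{t+1}\|^2=1+\|s_t\|^2$ gives
\[
1-|f|^2=\frac1{k+1}\Bigl(\|s_{k+1}\|^2+\sum_{t=0}^k|y_t-f|^2\Bigr)\in\Sigma_k.
\]
At $\z=\xi_j$, subtracting \eqref{eq:U} from \eqref{eq:rec} gives $|y_t-\epsilon_j|^2+\|s_{t+1}-x_j\|^2=\|s_t-x_j\|^2$. Therefore
\[
|f(\xi_j)-\epsilon_j|^2\le\frac1{k+1}\sum_{t=0}^k|y_t(\xi_j)-\epsilon_j|^2\le\frac{\|x_j\|^2}{k+1}\le\frac14.
\]

\emph{Step 3.} The set $\mathcal B$ is compact and stable under conjugation. It is convex, because
\[
1-|tp+(1-t)\tilde p|^2=t(1-|p|^2)+(1-t)(1-|\tilde p|^2)+t(1-t)|p-\tilde p|^2.
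\]
So $\mathcal V=\{(p(\xi_j))_j:p\in\mathcal B\}$ is compact and convex. Given $a\in\C^r$, apply Step 2 to a vector $\epsilon'\in\T^r$ with $\overline{a_j}\epsilon'_j=|a_j|$. This gives $v\in\mathcal V$ with
\[
\Re\la v,a\ra\ge\|a\|_1/2\ge\Re\la\epsilon/2,a\ra.
\]
No hyperplane strictly separates $\epsilon/2$ from $\mathcal V$, so $\epsilon/2\in\mathcal V$. If $\epsilon$ is real, replace $p$ with $\Re p\in\mathcal B$. The last assertion holds because $\T^r$ spans $\C^r$.
\end{proof}

\begin{prop}\label{prop:L}
If $\fc\ge40\Lc(\Xi)+1$, then $\rho$ is recovered at degree $\fc$.
\end{prop}
\begin{proof}
Take $k$ and $p$ from Lemma \ref{lem:interp} with $\epsilon_j=\overline{\omega_j}/|\omega_j|$, and let $q=p\,(3-4|p|^2)\in\A_{3k}$. Then $|q|=|T_3(|p|)|\le1$ and $q(\xi_j)=\epsilon_j$. Since $\fc\ge5k+1$, Lemma \ref{lem:dual}(i) applies.
\end{proof}

\subsection{A bound in terms of the separation}
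It remains to estimate $\Lc(\Xi)$. Fix an admissible matrix $N$. For $S\subset\{1,\dots,r\}$, let $F(S)$ be the norm of the principal submatrix of $N$ indexed by $S$. Thus $F(S)=0$ when $|S|\le1$.

\medskip\noindent\textbf{Localization.} The next lemma, proved in the Appendix, bounds the cost of shrinking $S$ to a window in one coordinate. In part (ii), the parameter $\tau$ makes it cheap to stay near a chosen point $x_0$ and expensive to leave it.

\begin{lem}\label{lem:loc}
Fix a coordinate $i$, a nonempty set $S$ and $0<h\le\pi$. Call a set of indices \emph{narrow} if it is nonempty and, for some $x$, all its elements $j$ satisfy $\dist(\theta_{ji},x)<h$.

(i) There is a narrow set $S_1\subset S$ with $F(S)\le F(S_1)+\pi/(2h)$.

(ii) Let $x_0\in\R/2\pi\Z$, $b>0$, $\tau>0$ and $w=4/h$. Put
\[
S_0=\{j\in S:\dist(\theta_{ji},x_0)<b+h\},\qquad S'=\{j\in S:\dist(\theta_{ji},x_0)>b\}.
\]
If $S'\ne\emptyset$, there is a narrow set $S_1\subset S'$ with
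\begin{equation}\label{eq:loc}
F(S)\le\max\bigl\{F(S_0),\ F(S_1)+w(\tau+\tfrac12)\bigr\}+\frac w\tau.
\end{equation}
\end{lem}

\begin{prop}\label{prop:comm}
With $\Delta=\Delta(\Xi)$,
\[
\Lc(\Xi)\le\frac1\Delta\min\bigl\{\pi n,\ 120\sqrt r,\ 144\sqrt{nG}\bigr\}\le\frac{144\,\kappa(n,r)}\Delta.
\]
\end{prop}
\begin{proof}
\emph{The first bound.} Apply Lemma \ref{lem:loc}(i) with $h=\Delta/2$ to the coordinates $1,\dots,n$ in turn. Two elements of the final set are at distance less than $\Delta$ in every coordinate, so this set is a singleton. Hence $\|N\|\le\pi n/\Delta$.

\emph{Choice of the window.} From now on $h=\Delta/6$, so $w=24/\Delta$. Given $S$ and $i$, we always choose $x_0$ to maximize the cardinality of
\[
S_*=\{j\in S:\dist(\theta_{ji},x_0)\le h\},
\]
and we take $b\in\{h,2h\}$. Then $S_0\supset S_*$ is nonempty. The narrow set $S_1$ is disjoint from $S_*$, and by maximality it is no larger. So
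\begin{equation}\label{eq:half}
|S_1|\le|S|/2.
\end{equation}
Within each of $S_0$ and $S_1$, all distances in coordinate $i$ are less than $6h=\Delta$.

\emph{The second bound.} We prove $F(S)\le5w\sqrt{|S|-1}$ for nonempty $S$, by induction on $|S|$. Let $|S|\ge2$, and put
\[
u=\sqrt{|S|-1}\ge1,\qquad v=\sqrt{u^2-1}\le u-\frac1{2u}.
\]
Choose a coordinate in which two elements of $S$ are at distance at least $\Delta$, and take $b=h$, $\tau=u/2$. One of the two elements is outside $S_0$, and therefore belongs to $S'$. Thus $|S_0|-1\le v^2$, while $|S_1|-1\le v^2/2$ by \eqref{eq:half}. Since $5/\sqrt2\le4$ and $\tau+\frac12\le u$, inequality \eqref{eq:loc} gives
\[
F(S)/w\le\max\{5v,\ 4v+u\}+2/u\le5u.
\]
Hence $\|N\|\le120\sqrt r/\Delta$.

\emph{The third bound.} Note that $n/G=(\lambda-2)\log_2\lambda$. If $\lambda<64$, then $n<20\sqrt{nG}$ and the first bound suffices. So let $\lambda\ge64$, and put
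\[
\eta=\lambda^{-1/4}<\tfrac12,\qquad\tau_0=\tfrac12\sqrt{n/G}.
\]
Start with $S=\{1,\dots,r\}$ and treat $i=1,\dots,n$ in turn. At step $i$, let $t$ be the number of $j\in S$ with $\dist(\theta_{ji},x_0)>2h$.
\begin{itemize}
\item[(a)] If $t=0$, leave $S$ unchanged.
\item[(b)] If $0<t\le\eta|S|$, use \eqref{eq:loc} with $b=2h$ and $\tau=\tau_0$.
\item[(c)] If $t>\eta|S|$, use \eqref{eq:loc} with $b=h$ and $\tau=1$.
\end{itemize}
In cases (b) and (c), replace $S$ with whichever of $S_0,S_1$ attains the maximum in \eqref{eq:loc}. The set $S$ stays nonempty, and after step $i$ its distances in coordinate $i$ are less than $\Delta$. It ends as a singleton, so $\|N\|$ is at most the sum of the additive terms incurred in \eqref{eq:loc}.

A step (c) costs at most $5w/2$. It multiplies $|S|$ by at most $1-\eta$, by \eqref{eq:half} and because $|S_0|\le|S|-t$. So there are at most $(\ln r)/\eta$ such steps. A step (b) costs $w/\tau_0$, plus $w(\tau_0+\frac12)$ if $S_1$ is chosen. In that event $|S_1|\le t\le\eta|S|$, which can happen at most $\ell/\log_2(1/\eta)=4G$ times. Altogether,
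\[
\frac{\|N\|}w\le\frac{5\ln2}2\,\ell\lambda^{1/4}+\frac n{\tau_0}+4G\tau_0+2G
\le1.74\,\ell\lambda^{1/4}+4\sqrt{nG}+2G.
\]
For $\lambda\ge64$ we have $\log_2\lambda\le\frac34\sqrt\lambda$ and $\lambda-2\ge\frac34\lambda$. Hence $nG=\ell^2(\lambda-2)/\log_2\lambda\ge\ell^2\sqrt\lambda$. Also $n/G\ge372$, so $2G\le0.11\sqrt{nG}$. It follows that $\|N\|\le6w\sqrt{nG}=144\sqrt{nG}/\Delta$.
\end{proof}

Our main theorem follows.

\begin{thm}\label{thm:main}
Let $\rho$ be a complex measure on $\T^n$ with $r\ge2$ atoms and separation at least $\Delta>0$. If
\begin{equation}\label{eq:main}
\fc\ \ge\ 6000\,\frac{\kappa(n,r)}{\Delta},
\end{equation}
then $\fc\ge40\Lc(\Xi)+2$, and $\rho$ is the unique optimal solution of \eqref{eq:TV}.
\end{thm}
\begin{proof}
Since $\ell\ge1$, we have $nG\ge n/\log_2(2+n)\ge1/\log_23$, so $\kappa\ge3/4$. As $\Delta\le\pi$, this gives $2\le9\kappa/\Delta$. By Proposition \ref{prop:comm}, $40\Lc(\Xi)+2\le5769\,\kappa/\Delta\le\fc$. Now apply Proposition \ref{prop:L}.
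\end{proof}

\subsection{Finite convergence of the SDP hierarchy}
Let the weights be real, and let $\rho=\rho^+-\rho^-$ be the Jordan decomposition. For a sequence $y$ indexed by $\As_{2d}$, put $\mathbf T_d(y)=(y_{\beta-\alpha})_{\alpha,\beta\in\As_d}$. Following \cite{DGHL,JLM}, the relaxation of order $d\ge\fc$ is
\begin{equation}\label{eq:sdp}
\inf_{y^+,y^-}\ \bigl\{\,y_0^++y_0^-:\ \ y^+_\alpha-y^-_\alpha=\sigma_\alpha\ \ (\alpha\in\As_\fc),\quad
\mathbf T_d(y^+)\succeq0,\quad\mathbf T_d(y^-)\succeq0\,\bigr\}.
\end{equation}

\begin{thm}\label{thm:sdp}
Suppose that $\fc\ge40\Lc(\Xi)+2$, as is the case under \eqref{eq:main}. For every $d\ge\fc$, the moments of $\rho^+$ and $\rho^-$ form the unique optimal solution of \eqref{eq:sdp}. At this solution, $\mathbf T_d(y^\pm)$ and $\mathbf T_{d-2}(y^\pm)$ have the same rank, equal to the number of atoms of $\rho^\pm$.
\end{thm}
\begin{proof}
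Take $k$, a real-valued $p$ and a Lagrange family $(u_j)$ from Lemma \ref{lem:interp}, with $\epsilon_j=\operatorname{sign}\omega_j$. Then $\fc\ge5k+2$. Let $q=3p-4p^3$, so that $q(\xi_j)=\epsilon_j$. Since $1\pm p=\frac12(1\pm p)^2+\frac12(1-p^2)\in\Sigma_k$, we have
\[
1\mp q=(1\pm p)(1\mp2p)^2\in\Sigma_{2k}.
\]
For a feasible pair $y^\pm$, define functionals $\Lambda^\pm$ on $\A_{2d}$ by $\Lambda^\pm(\z^\alpha)=y^\pm_\alpha$. They are nonnegative on $\Sigma_d$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
a,b\in\A_d,\quad\Lambda^\pm(|a|^2)=0\quad\Longrightarrow\quad\Lambda^\pm(ab)=0.
\end{equation}
The objective equals $\|\rho\|_{TV}+\Lambda^+(1-q)+\Lambda^-(1+q)\ge\|\rho\|_{TV}$, and the moments of $\rho^\pm$ attain this value. So every optimal pair satisfies $\Lambda^\pm(1\mp q)=0$.

Let $b\in\A_{2k+2}$. Write $1\mp q=\sum|a|^2$ with $a\in\A_{2k}$, and apply \eqref{eq:CS} to $a$ and $\bar ab\in\A_{4k+2}$. This gives $\Lambda^\pm(b)=\pm\Lambda^\pm(qb)$. Since $qb\in\A_\fc$,
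\[
\Lambda^+(b)+\Lambda^-(b)=\int qb\,d\rho=\int b\,d|\rho|,\qquad\Lambda^+(b)-\Lambda^-(b)=\int b\,d\rho.
\]
Thus $\Lambda^\pm$ agrees with $\rho^\pm$ on $\A_{2k+2}$.

We extend this to $\A_{2d}$ by induction on the degree. Let $k<\|\alpha\|_1\le2d$. Split $\alpha=\beta+\gamma+\gamma'$ so that the $\ell_1$-norms add up, with $\|\beta\|_1=k+1$, $\|\gamma\|_1\le d-k-1$ and $\|\gamma'\|_1\le d$. The polynomial $v=\z^\beta-\sum_j\xi_j^\beta u_j\in\A_{k+1}$ vanishes on $\Xi$. Hence $\Lambda^\pm(|\z^\gamma v|^2)=\Lambda^\pm(|v|^2)=0$, and \eqref{eq:CS} gives
\[
\Lambda^\pm(\z^{\gamma+\gamma'}v)=0=\int\z^{\gamma+\gamma'}v\,d\rho^\pm.
\]
The difference $\z^\alpha-\z^{\gamma+\gamma'}v$ has degree less than $\|\alpha\|_1$, which completes the induction.

Finally, the matrix $(\xi_j^\alpha)_{j\le r,\,\alpha\in\As_e}$ has rank $r$ for all $e\ge k$. As $d-2\ge k$, the ranks are as stated.
\end{proof}

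\begin{rem}
The computations in \cite{JLM} index the Toeplitz matrices by $\alpha\in\N^n$ only. The translate $\As_\fc+\fc\one$ lies in $\N^n\cap\As_{(n+1)\fc}$. So from order $(n+1)\fc$ on, those matrices contain $\mathbf T_\fc$ as a principal submatrix, and every optimal solution has the correct moments on $\As_{2\fc}$. Likewise, apply Theorem \ref{thm:main} to the complex measure $\z^{\fc\one}\rho$. Under \eqref{eq:main}, it shows that the moments with $\alpha\in\N^n\cap\As_{(n+1)\fc}$ already make $\rho$ the unique measure of least total variation. This gives a guarantee for the one-sided evaluations proposed as a heuristic in \cite[Section 5]{JLM}. We do not claim that the factor $n+1$ is optimal.
\end{rem}

\subsection{Sparse interpolation}
For $\varphi\in\T^n$ write $\varphi^{[\alpha]}=(\varphi_1^{\alpha_1},\dots,\varphi_n^{\alpha_n})$. As explained in \cite{JLM}, a polynomial $g=\sum_\beta g_\beta\z^\beta$ satisfies $g(\varphi^{[\alpha]})=\int\z^\alpha d\rho_g$, where $\rho_g=\sum_\beta g_\beta\delta_{\varphi^{[\beta]}}$.

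\begin{cor}\label{cor:sparse}
Let $g\in\C[z_1,\dots,z_n]$ have $r\ge2$ terms and degree less than $M$ in each variable, and let $\varphi=e^{2\pi\im/M}\one$. If $\fc\ge1000\,M\,\kappa(n,r)$, and in particular if $\fc\ge1000\,M\sqrt r$, then $\rho_g$ is the unique optimal solution of \eqref{eq:TV} with $\sigma_\alpha=g(\varphi^{[\alpha]})$. If $g$ is real, the single program \eqref{eq:sdp} with $d=\fc$ determines $g$.
\end{cor}
\begin{proof}
The atoms of $\rho_g$ have separation at least $2\pi/M$. Apply Theorems \ref{thm:main} and \ref{thm:sdp}.
\end{proof}

\section{Optimality of the bounds}
\subsection{Averages over a small cube}
We average a dual polynomial over the vertices of a cube of side $\vartheta$, as one does to bound the degree of symmetric Boolean functions \cite{Pat}. The degree of this average does not reflect the size of $\vartheta$. We show instead that it grows like a polynomial of degree $O(\fc\vartheta)$.

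For $m\le n$ and $x\in\C^m$, write $e^{\im\vartheta x}=(e^{\im\vartheta x_1},\dots,e^{\im\vartheta x_m},1,\dots,1)$. For $x\in\{0,1\}^m$, let $|x|=\sum_ix_i$.

\begin{lem}\label{lem:growth}
Let $\vartheta>0$, let $q\in\A_\fc$ satisfy $|q|\le1$ on $\T^n$, and put
\[
P(t)=\sum_{x\in\{0,1\}^m}t^{|x|}(1-t)^{m-|x|}\,q(e^{\im\vartheta x}).
\]
Then $|P(t)|\le\exp\bigl(4\fc\vartheta\sqrt{|t|}\bigr)$ for all complex $t$ with $|t|\le1$.
\end{lem}
\begin{proof}
Let $K=\fc\vartheta$ and $Q(x)=q(e^{\im\vartheta x})$. For $u,v\in\R^m$, the function $\zeta\mapsto Q(u+\zeta v)$ has exponential type at most $K\|v\|_\infty$ and is bounded by $1$ on $\R$. The Phragm\'en--Lindel\"of principle gives
\begin{equation}\label{eq:PL}
|Q(u+\im v)|\le e^{K\|v\|_\infty}.
\end{equation}
Suppose that $|t|+|1-t|\le3$, and put $c_l=7^{-l}\bigl((-1)^l(1-t)+t\bigr)$. Then $c_0=1$ and $\sum_{l\ge1}|c_l|\le\frac12$. Hence
\[
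\chi(s)=\frac1{2\pi}\Bigl(1+2\Re\sum_{l\ge1}c_le^{-\im ls}\Bigr)
\]
is a probability density on $[-\pi,\pi]$, with $\int e^{\im ls}\chi(s)\,ds=c_l$ for all $l\ge0$. Expanding an entire function $\phi$ about $1/2$, we obtain
\[
(1-t)\phi(0)+t\phi(1)=\int_{-\pi}^\pi\phi\bigl(\tfrac12+\tfrac72e^{\im s}\bigr)\chi(s)\,ds.
\]
Apply this in each variable of $Q$. It exhibits $P(t)$ as an average of values $Q(u+\im v)$ with $\|v\|_\infty\le7/2$. By \eqref{eq:PL}, $|P(t)|\le e^{7K/2}$.

Every $t\in\C$ can be written as $t=(\zeta+1)^2/(4\zeta)$ with $|\zeta|=e^s\ge1$, and then $|t|+|1-t|=\cosh s$. For $s=0$ we have $t\in[0,1]$, so $|P(t)|\le1$. For $s=s_0:=\operatorname{arccosh}3>7/4$ we have just shown that $|P(t)|\le e^{2Ks_0}$. By Hadamard's three-circle theorem, $|P(t)|\le e^{2Ks}$ for $0\le s\le s_0$. If $|t|\le1$, then $\cosh s\le1+2|t|$, which implies both $s\le s_0$ and $s\le2\sqrt{|t|}$.
\end{proof}

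\subsection{Measures that are not recovered}
The supports below are scaled Hamming balls. Strings of small weight play the same role in the Boolean problem \cite{Amb,Kot}.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $r\ge2$ and $0<\Delta\le\pi$. There is a real measure on $\T^n$, with at most $r$ atoms and separation $\Delta$, that is not an optimal solution of \eqref{eq:TV} for any $\fc<\kappa(n,r)/(15\Delta)$.
\end{thm}
\begin{proof}
We first find integers $1\le k\le m\le n$ with
\begin{equation}\label{eq:mk}
\sum_{l=0}^k\binom ml\le r,\qquad mk\ge\frac{\kappa^2}6.
\end{equation}
If $\ell\ge n$, take $m=k=n$. If $G<3$, take $k=1$ and $m=\min\{n,r-1\}$; then $\kappa^2\le\min\{r,3n\}\le3m$. Otherwise $3\le G\le\ell<n$, and we take $m=n$ and $k=\lfloor G/3\rfloor\ge G/6$. Since $\lambda-2\le\lambda^2/8$ and $\log_2\lambda\le2\lambda/3$, we have $3en/G=3e(\lambda-2)\log_2\lambda\le\lambda^3$. The function $x\mapsto(en/x)^x$ increases on $(0,n]$, so
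\[
\sum_{l=0}^k\binom nl\le\Bigl(\frac{en}k\Bigr)^k\le\Bigl(\frac{3en}G\Bigr)^{G/3}\le\lambda^G=r.
\]

Now put the weight $(-1)^{|x|}$ at the point $e^{\im\Delta x}$, for each $x\in\{0,1\}^m$ with $|x|\le k$. This measure has at most $r$ atoms and separation $\Delta$. Suppose that it is optimal. Let $q$ be given by Lemma \ref{lem:dual}(ii), and form $P$ with $\vartheta=\Delta$. Since $q(e^{\im\Delta x})=(-1)^{|x|}$ for $|x|\le k$, the polynomial $P(t)-(1-2t)^m$ is divisible by $t^{k+1}$. So the coefficient of $t^k$ in $P$ is $(-2)^k\binom mk$. Cauchy's estimate on $|t|=k/m$ and Lemma \ref{lem:growth} give
\[
2^k\le2^k\binom mk\Bigl(\frac km\Bigr)^k\le\exp\bigl(4\fc\Delta\sqrt{k/m}\bigr).
\]
By \eqref{eq:mk}, $\fc\Delta\ge\frac{\ln2}4\sqrt{mk}\ge\kappa/15$.
\end{proof}

\begin{thm}\label{thm:lowerE}
Let $n\ge r\ge4$ and $E\ge1$. There is a real measure on $\T^n$, with $r$ atoms and $\Ec(\Xi)\le E$, that is not an optimal solution of \eqref{eq:TV} for any $\fc<\frac1{21}(r-1)\sqrt{rE}$.
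\end{thm}
\begin{proof}
Put
\[
\vartheta=\frac{\arcsin(E^{-1/2})}{r-1}\le\frac\pi{2(r-1)\sqrt E}.
\]
Let $\xi_j$ have $j$-th coordinate $e^{\im\vartheta}$ and all other coordinates $1$, and let $\omega_j=(-1)^j$. The Lagrange family $u_j=\sqrt E\,\Im(z_j^{r-1})$ shows that $\Ec(\Xi)\le E$.

Suppose that $\rho$ is optimal, and take $q$ from Lemma \ref{lem:dual}(ii). One of the two signs is at distance at least $1$ from $q(\one)$. At least $m=\lfloor r/2\rfloor\ge\max\{2,2r/5\}$ atoms carry this sign. After renumbering the coordinates and the atoms, these include $\xi_1,\dots,\xi_m$. Then
\[
|P'(0)|=\Bigl|\sum_{j=1}^m\bigl(q(\xi_j)-q(\one)\bigr)\Bigr|\ge m.
\]
Cauchy's estimate on $|t|=2/m$ gives $2\le\exp(4\fc\vartheta\sqrt{2/m})$. Hence
\[
\fc\ge\frac{\ln2}{4\vartheta}\sqrt{\frac r5}\ge\frac{\ln2}{2\pi\sqrt5}\,(r-1)\sqrt{rE}\ge\frac{(r-1)\sqrt{rE}}{21}.\qedhere
\]
\end{proof}

\subsection{Discussion}
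$\bullet$ Since $\kappa(n,r)$ is nondecreasing in $r$, Theorems \ref{thm:main} and \ref{thm:lower} identify the worst-case degree over measures with at most $r$ atoms. Its order is $\sqrt r/\Delta$ for $r\le n$ and $n/\Delta$ for $r\ge2^n$. For $\Delta=2\pi/M$, the measure of Theorem \ref{thm:lower} is $\rho_g$ for a multilinear polynomial $g$. So the order in Corollary \ref{cor:sparse} is optimal as well.

$\bullet$ The entropy can be very pessimistic. Take $n=1$ and $r$ consecutive $M$-th roots of unity. The finite difference of order $r-1$ of $u_1$ along these points has modulus $1$. Bernstein's inequality then gives $\Ec(\Xi)\ge\bigl(M/(2\pi(r-1))\bigr)^{2r-2}$. For fixed $r$, condition \eqref{eq:JLM} thus asks for a degree of order at least $M^{2r-2}$, while \eqref{eq:main} asks for $O(M)$.

$\bullet$ For a given support, Proposition \ref{prop:L} may be much better than the worst case. Let $\Xi\subset\{\pm1\}^n$ consist of the rows of a Hadamard matrix, so that $r=n$. Every admissible $N$ satisfies $N=\frac1n\sum_i(N-Z_iNZ_i)$. Hence $\Lc(\Xi)\le1$, and a bounded degree suffices although $\kappa$ has order $\sqrt r$.

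$\bullet$ We have not optimized the constants, and for $n=1,2$ those of \cite{CFG,FG} are far better. Optimality here concerns the degree in \eqref{eq:TV}. It does not concern the number of evaluations, which Prony's method can make much smaller.

\section{Conclusion}
The degree needed for super-resolution on $\T^n$ is bounded by a constant times $\Lc(\Xi)$, a quantity defined by $r\times r$ matrices alone. Estimating this quantity, and constructing measures that defeat low degrees, leads to three conclusions.
\begin{itemize}
\item In terms of the separation, the necessary and sufficient degree has order $\kappa(n,r)/\Delta$.
\item In terms of the interpolation entropy, the optimal dimension-free order for real weights is $r^{3/2}\sqrt{\Ec(\Xi)}$.
\item Under \eqref{eq:main}, a real measure is recovered by one semidefinite program of known order.
\end{itemize}
The best constants, and the exact order when only exponents in $\N^n$ are observed, are not determined here.

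\section*{Appendix}
The proof below is in the spirit of the IMS localization formula for Schr\"odinger operators \cite{CFKS}.

\begin{proof}[Proof of Lemma \ref{lem:loc}]
For $0<a\le\pi$, let $\psi$ be the $2\pi$-periodic function equal to $a^{-1/2}\cos(\pi x/2a)$ for $|x|\le a$, and to $0$ for $a\le|x|\le\pi$. With integrals taken over a period, $\int\psi^2=1$ and $\int(\psi')^2=(\pi/2a)^2$. Put
\[
\Psi_x=\diag\bigl(\psi(\theta_{ji}-x)\bigr)_{j\le r}=\sum_{m\in\Z}\hat\psi(m)\,e^{-\im mx}Z_i^m.
\]
Admissibility gives $\|[N,Z_i^m]\|\le|m|$. By Parseval's identity, for all $f\in\C^r$,
\begin{equation}\label{eq:pars}
\int\Psi_x^2\,dx=I,\qquad\int\|[N,\Psi_x]f\|^2dx\le2\pi\sum_mm^2|\hat\psi(m)|^2\|f\|^2=\Bigl(\frac\pi{2a}\Bigr)^2\|f\|^2.
\end{equation}
Let $f$ be a unit vector supported on $S$ with $|\la Nf,f\ra|=F(S)$.

(i) Take $a=h$. We have
\[
\la Nf,f\ra=\int\la N\Psi_xf,\Psi_xf\ra\,dx-\int\la[N,\Psi_x]f,\Psi_xf\ra\,dx.
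\]
Each nonzero $\Psi_xf$ is supported on a narrow subset of $S$. So the first integral has modulus at most $F(S_1)$, where $S_1$ maximizes $F$ among such subsets. By \eqref{eq:pars} and the Cauchy--Schwarz inequality, the second has modulus at most $\pi/(2h)$.

(ii) Take $a=h/2$, let $Y=\{x:\dist(x,x_0)\ge b+h/2\}$, and put
\[
\Phi=\frac\pi2\int_Y\Psi_x^2\,dx.
\]
This matrix is diagonal, with entries $\phi_j\in[0,\pi/2]$. We have $\phi_j=0$ if $\dist(\theta_{ji},x_0)\le b$, and $\phi_j=\pi/2$ if $\dist(\theta_{ji},x_0)\ge b+h$. Hence $f^{\rm in}=(\cos\Phi)f$ is supported on $S_0$ and $f^{\rm out}=(\sin\Phi)f$ is supported on $S'$. Moreover,
\[
\|f^{\rm in}\|^2+\|f^{\rm out}\|^2=1,\qquad\|\Phi f\|\le\tfrac\pi2\|f^{\rm out}\|.
\]
Next, $\Phi-\frac\pi4I=\frac\pi4\int\pm\Psi_x^2\,dx$, with the sign $+$ on $Y$ and $-$ elsewhere. For unit vectors $u,v$,
\[
|\la[N,\Psi_x^2]u,v\ra|\le\|\Psi_xu\|\,\|[N,\Psi_x]v\|+\|[N,\Psi_x]u\|\,\|\Psi_xv\|.
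\]
By \eqref{eq:pars}, the right side has integral at most $2\pi/h$. Therefore $\|[N,\Phi]\|\le\pi^2/(2h)$.

Let $f_t=e^{\im t\Phi}f$ and $J(t)=\la Nf_t,f_t\ra$. Then $J''(t)=-\la[[N,\Phi],\Phi]f_t,f_t\ra$, so
\[
|J''(t)|\le2\|[N,\Phi]\|\,\|\Phi f\|\le\frac{\pi^3}{2h}\|f^{\rm out}\|\le4w\|f^{\rm out}\|.
\]
Since $f_{\pm1}=f^{\rm in}\pm\im f^{\rm out}$,
\[
\tfrac12\bigl(J(1)+J(-1)\bigr)=\la Nf^{\rm in},f^{\rm in}\ra+\la Nf^{\rm out},f^{\rm out}\ra.
\]
By Taylor's formula, this differs from $J(0)$ by at most $2w\|f^{\rm out}\|\le w\tau\|f^{\rm out}\|^2+w/\tau$. Thus
\[
F(S)\le F(S_0)\|f^{\rm in}\|^2+\bigl(F(S')+w\tau\bigr)\|f^{\rm out}\|^2+\frac w\tau\le\max\{F(S_0),\ F(S')+w\tau\}+\frac w\tau.
\]
Finally, apply (i) to $S'$ and use $\pi/(2h)\le w/2$.
\end{proof}

\end{document}
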